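\documentclass[10pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\Th}{\mathsf{t}}
\newcommand{\Hu}{\mathsf{h}}
\newcommand{\Ea}{\mathsf{e}}
\newcommand{\pass}{\mathsf{pass}}
\newcommand{\go}{\mathsf{!1}}
\newcommand{\stay}{\mathsf{!0}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\va}{\vec a}
\newcommand{\Test}{\mathit{Test}}

\title{The Memory Cost of Feedback Control\\ for Generalised Dining Philosophers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Choppella, Viswanath and Sanjeev solve the Generalised Dining Philosophers
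problem with deterministic, synchronous local controllers that see only
whether their own philosopher and its neighbours are thinking, hungry or
eating. Their controller for a vertex of degree $\alpha$ has $2^{\alpha}$
states. It is \emph{quiescent}: under a constant input its state stops
changing. We ask how few states suffice in this architecture.

For quiescent controllers the right base of the exponent is $3/2$. On every
graph, $4(\alpha+1)(3/2)^{\alpha}$ states suffice. On every $\Delta$-regular
graph of girth at least six, some controller needs
$\frac{8}{45}(3/2)^{\Delta}$ states, whatever scheduling policy is used. The
lower bound comes from the Sperner capacity of the cycle
thinking--hungry--eating. Without quiescence the cost falls exponentially: in
the worst case over graphs of maximum degree $\Delta$, $\Theta(\log\Delta)$
bits per controller are necessary and sufficient.
\end{abstract}

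\section{Introduction: What must a controller remember?}
\label{sec:intro}

A protocol that shares resources without starving anyone has to keep some
record of whose turn it is. In Dijkstra's Dining Philosophers
problem~\cite{dijkstra}, generalised to an arbitrary conflict graph, the
customary record is an orientation of the edges~\cite{cm}. Each philosopher
cycles through thinking, being hungry and eating. The orientation says which
of two hungry neighbours goes first.

Choppella, Viswanath and Sanjeev~\cite{cvs} recast the problem as feedback
control. Each philosopher has a local controller, which tells it when to start
eating. The controllers exchange no messages and share no variables. A
controller reads the current activities of its philosopher and of the
neighbours, and must remember anything else that it needs. The controller
of~\cite{cvs} remembers one bit per neighbour. This is $2|E|$ bits in all,
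against the $3|E|$ boolean variables that its authors count in Chandy and
Misra's solution. We study how much further the count can fall.

\begin{defn}[\textbf{Controller memory problem}]
\label{def:problem}
Let $G=\langle V,E\rangle$ be a connected graph on $V=\{1,\dots,N\}$, with
$N\ge2$. A \emph{solution} on $G$ is a family of deterministic finite-state
local controllers, running synchronously as in Section~\ref{sec:systems}, with
these properties:
\begin{enumerate}
\item \textbf{Safety:} In no run do neighbours eat at the same step.
\item \textbf{Starvation-freedom:} In a run whose meals are all finite, nobody
  stays hungry forever.
\item \textbf{Non-intrusiveness:} Only the choices of hungry philosophers are
  overridden.
\end{enumerate}
\textbf{Problem:} Find a solution whose state spaces $X_j$ are as small as
possible. Its \emph{total memory} is $\sum_j\log|X_j|$ bits.
\end{defn}

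Logarithms are binary. We write $\alpha_j$ for the degree of $j$, $\Delta$ for
the maximum degree, $\bar\alpha=2|E|/N$ for the average degree and $\chi$ for
the chromatic number.

The answer depends on a property that~\cite{cvs} uses in deriving its
simplified dynamics: the update of the priorities is idempotent. More
generally, we call a controller \emph{quiescent} if its state eventually stops
changing whenever its input is held constant. Such a controller may use
timeouts, but it has no free-running counter. We prove the following.

\begin{enumerate}
\item \textbf{Quiescent upper bound.} Every graph has a quiescent,
  first-come-first-served solution with
  $|X_j|\le4(\alpha_j+1)(3/2)^{\alpha_j}$ (Theorem~\ref{thm:qupper}).
\item \textbf{Quiescent lower bound.} On every graph of girth at least six,
  every quiescent solution has total memory at least
  $|E|\log\frac94-\frac52N$ (Theorem~\ref{thm:qlower}). So on these graphs the
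  quiescent optimum tends to $\log\frac94\approx1.17$ bits per edge as
  $\bar\alpha$ grows.
\item \textbf{General upper bound.} Every graph has a solution, not quiescent,
  with $|X_j|\le2\chi\alpha_j$ (Theorem~\ref{thm:cupper}).
\item \textbf{General lower bound.} For every prime $p\equiv1\pmod4$ there are
  regular graphs of degree $\Delta=p+1$ on which every solution has a
  controller with more than $\sqrt\Delta/4$ states
  (Theorem~\ref{thm:clower}).
\end{enumerate}

The lower bounds let each controller be designed with full knowledge of $G$.
They assume nothing about the order of service or the waiting time.

\paragraph{Paper roadmap}
Section~\ref{sec:systems} fixes the model. Section~\ref{sec:qupper} builds the
smaller quiescent controller. Section~\ref{sec:exp} develops a way of steering
an unknown solution through the philosophers' choices, and
Section~\ref{sec:qlower} uses it to prove the matching lower bound.
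Section~\ref{sec:clock} drops quiescence. We discuss earlier work in
Section~\ref{sec:related} and open questions in Section~\ref{sec:conc}.

\section{Local Controllers as Systems}
\label{sec:systems}

\subsection{Polled dynamics}

\begin{notation}
The activities $\Th,\Hu,\Ea$ are identified with $0,1,2\in\Z_3$, so that
switching to the next activity adds one. $E(j)$ is the set of neighbours of
$j$. The \emph{view} $\va_j[i]$ lists the activities of $j$ and of each of its
neighbours at step $i$.
\end{notation}

At step $0$ everybody is thinking. A \emph{local controller} is a system
$\langle X_j,x^0_j,d_j,g_j\rangle$ with $X_j$ finite and $x_j[0]=x_j^0$. Its
dynamics and its command are given by
\[
x_j[i+1]=d_j(x_j[i],\va_j[i]),\qquad c_j[i]=g_j(x_j[i],\va_j[i]).
\]
If $j$ is thinking or eating, the command is $\pass$, and $j$ chooses freely
whether to stay or switch at step $i+1$. If $j$ is hungry, the command is
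$\stay$ (stay) or $\go$ (eat at step $i+1$). Any number of philosophers may
switch at the same step. A \emph{run} is determined by the philosophers'
choices. Only the size of $X_j$ is charged; the functions $d_j$ and $g_j$ are
arbitrary.

This is the polled dynamics of~\cite[Section 5]{cvs} with the control law left
open. The controller given there has $X_j=\{\mathsf{true},
\mathsf{false}\}^{\alpha_j}$, $d_j=d_L$ and
$g_j(x,\va)=g_L(d_L(x,\va),\va)$. It also latches its command, a factor of
three that we do not count.

\subsection{Quiescence}

\begin{defn}[\textbf{Quiescence}]
Write $d_{\va}$ for the map $x\mapsto d(x,\va)$. A controller is
\emph{quiescent} if the sequence $x,d_{\va}(x),d^2_{\va}(x),\dots$ is
eventually constant for every $x$ and $\va$. A solution is quiescent if all
its controllers are.
\end{defn}

For a fixed view, $d_L$ either keeps each bit or sets it to a constant. It is
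therefore idempotent, and the solution of~\cite{cvs} is quiescent.

\subsection{Two inexpensive cases}

Quiescence alone does not force a large memory. The next examples show that
the lower bound must use both the locality of the controllers and some
hypothesis on the graph.

\begin{example}[A hub]
\label{ex:hub}
A central controller that sees everybody needs at most $\chi$ states. Colour
$G$ properly. While anybody eats, the hub stores the eaters' common colour and
admits nobody. When nobody eats, it admits all hungry philosophers of the next
colour, in cyclic order, that has any. This update is idempotent. Each batch
brings the stored colour closer to that of any philosopher still waiting, so
nobody starves.
\end{example}

\begin{example}[A clique]
On $K_N$ three states per local controller suffice. All start in
\emph{open}. While $k$ eats, the first hungry philosopher after $k$ in cyclic
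order stores \emph{next} and the rest store \emph{wait}; if nobody is hungry,
all store \emph{open}. When nobody eats the states do not change. The
philosopher marked \emph{next} is then admitted or, in state \emph{open}, the
hungry philosopher with the largest number. This is a quiescent solution for
the same reasons.
\end{example}

\section{A Smaller Quiescent Controller}
\label{sec:qupper}

\subsection{The idea}

Of two hungry philosophers, say that $k$ is \emph{ahead} of $j$ if $k$ became
hungry earlier, or at the same step and $k>j$. Suppose that neighbours are
served in this order. While $j$ is hungry, only neighbours ahead of it can
start eating. So $j$ need not know who is ahead. It can count them, and
subtract the number of meals that begin at each step.

The difficulty is to tell a meal that has just begun from one that continues.
Storing the neighbours' previous activities would take $3^{\alpha}$ states. It
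is enough, however, to store for each neighbour one activity in which it was
\emph{not}. A single such vector serves for $2^{\alpha}$ activity vectors, so
few are needed.

\begin{lemma}[Covering the ternary cube; Kuang and Wang~\cite{kw}, Barnes and
  Jaffe~\cite{bj}]
\label{lem:cover}
For every $\alpha\ge1$ there is a set $Z\subseteq\Z_3^{\alpha}$ with
$|Z|\le2(3/2)^{\alpha}$ such that each $a\in\Z_3^{\alpha}$ differs in every
coordinate from some $z\in Z$.
\end{lemma}

The union bound shows that $O(\alpha(3/2)^{\alpha})$ random vectors have the
same covering property, so the base $3/2$ does not depend on the sharper
lemma.

For $y,z,a\in\Z_3$, let $\varphi^y_z(a)=1$ if $a$ comes strictly after $y$ in
the list $z+1,\ z+2,\ z$, and let $\varphi^y_z(a)=0$ otherwise.

\begin{lemma}[Detecting a transition]
\label{lem:detect}
Let $a\ne z$ and $a'\in\{a,a+1\}$. Then $\varphi^y_z(a')-\varphi^y_z(a)$ is
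$1$ if $(a,a')=(y,y+1)$, and is $0$ otherwise.
\end{lemma}
\begin{proof}
Since $a$ is not last in the list, $a'$ is either $a$ or the entry following
$a$. The value of $\varphi^y_z$ changes only on passing from $y$ to the entry
following it.
\end{proof}

\subsection{Formal structure of the controller}

Fix $j$ and let $\alpha=\alpha_j$. Write a view as $(a_0,a)$, where $a_0$ is
the activity of $j$ and $a=(a_k)_{k\in E(j)}$. Take $Z$ from
Lemma~\ref{lem:cover}, and for each $a$ fix $\zeta(a)\in Z$ differing from $a$
in every coordinate. Let $H(a)$ be the number of hungry neighbours, and let
\[
\Phi(z,a)=\sum_{k\in E(j)}\varphi^{\Hu}_{z_k}(a_k),\qquad
\Psi(z,a)=\sum_{k\in E(j),\ k<j}\varphi^{\Th}_{z_k}(a_k).
\]
The state space is $X_j=\{0,1\}\times Z\times\Z_{\alpha+1}$. In state
$(m,z,r)$, on the view $(a_0,a)$, the controller acts as follows. Arithmetic
is modulo $\alpha+1$.

\begin{enumerate}
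\item If $a_0\ne\Hu$, the command is $\pass$ and the next state is
  $(0,\ \zeta(a),\ \Psi(\zeta(a),a))$.
\item If $a_0=\Hu$, it computes
  \[
  n=\begin{cases}
  H(a)-\Psi(z,a)+r&\text{if }m=0,\\
  r-\Phi(z,a)&\text{if }m=1.
  \end{cases}
  \]
  The command is $\go$ if $n=0$ and no neighbour is eating, and is $\stay$
  otherwise. The next state is $(1,\ \zeta(a),\ n+\Phi(\zeta(a),a))$.
\end{enumerate}
The initial state is immaterial, because the first clause applies at step $0$.

\subsection{Correctness}

\begin{lemma}[The count is exact]
\label{lem:count}
Whenever $j$ is hungry, $n$ is the number of its hungry neighbours that are
ahead of it.
\end{lemma}
\begin{proof}
That number lies in $\{0,\dots,\alpha\}$, so we may work modulo $\alpha+1$. We
use induction on the step, for all $j$ together. Let $a^-$ be the neighbours'
previous activities, so that $z=\zeta(a^-)$.
\begin{enumerate}
\item \textbf{$j$ has just become hungry.} Then $m=0$ and $r=\Psi(z,a^-)$. By
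  Lemma~\ref{lem:detect}, $\Psi(z,a)-r$ counts the neighbours $k<j$ that have
  also just become hungry. These are exactly the hungry neighbours not ahead
  of $j$.
\item \textbf{$j$ was already hungry, with count $n^-$.} Then $m=1$ and
  $n=n^--(\Phi(z,a)-\Phi(z,a^-))$. The bracket counts the neighbours that have
  just begun eating. Each of them had count zero at the previous step, and so
  by the induction hypothesis was ahead of $j$. No newly hungry neighbour is
  ahead of $j$.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}[Quiescent upper bound]
\label{thm:qupper}
Every graph has a quiescent solution with
\[
|X_j|\le4(\alpha_j+1)(3/2)^{\alpha_j}\quad\text{for all }j,
\]
in which nobody starts eating while a hungry neighbour is ahead of it.
\end{theorem}
\begin{proof}
The size follows from Lemma~\ref{lem:cover} and the order of service from
Lemma~\ref{lem:count}. Reading the same view a second time reproduces $n$ and
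the state, so the update is idempotent.

\textbf{Safety.} Nobody receives $\go$ next to an eater. Of two hungry
neighbours one is ahead of the other, so they do not both receive $\go$.

\textbf{Starvation-freedom.} Suppose that all meals are finite and that some
philosophers stay hungry forever. Let $j$ be the one among them that is ahead
of the rest. The neighbours ahead of $j$ all eat eventually, and no other
neighbour can start a meal. So eventually $j$ has count zero and no eating
neighbour. It then receives $\go$, a contradiction.
\end{proof}

The bound is below $2^{\alpha_j}$ once $\alpha_j\ge15$.

\section{Experiments on an Arbitrary Solution}
\label{sec:exp}

Fix any solution, and let $s=\max_j|X_j|$. We now take control of the
philosophers' choices. We cannot order a philosopher to eat, but we can hold it
hungry for as long as we like by keeping one of its neighbours eating.

\subsection{Claims}

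A hungry philosopher in state $x$ with view $\va$ \emph{claims} if
$g(d^n_{\va}(x),\va)=\go$ for some $n\ge0$. The least such $n$ is its
\emph{delay}, and is at most $s-1$. A philosopher that does not claim stays
hungry for as long as its view is unchanged.

\begin{lemma}[Basic consequences of correctness]
\label{lem:basic}
At every step of every run:
\begin{enumerate}
\item[(a)] A hungry philosopher with an eating neighbour receives $\stay$.
\item[(b)] A hungry philosopher whose neighbours are all thinking claims.
\item[(c)] If somebody is hungry and nobody is eating, then somebody claims.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), the neighbour may choose to go on eating. For (b) and (c), continue
the run by ending every meal at once and letting no thinker become hungry. If
the conclusion failed, the hungry philosophers in question would keep their
views and starve.
\end{proof}

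\subsection{Guards, moves and rounds}

For each vertex $j$ fix a neighbour $\beta(j)$, its \emph{guard}. An edge
$\{j,k\}$ is \emph{free} if $\beta(j)\ne k$ and $\beta(k)\ne j$; its ends are
then \emph{free neighbours}. At least $|E|-N$ edges are free.

An experiment involves a set of \emph{diners} and their guards. Everybody else
thinks forever. We use two kinds of sets of diners:
\begin{enumerate}
\item A \emph{star}, when the girth is at least six. It consists of a vertex
  and some of its free neighbours.
\item A \emph{double star}, when the girth is at least seven. It consists of
  the two ends of a free edge and some other free neighbours of each.
\end{enumerate}
Attaching each guard as a leaf to its diner gives a tree of diameter at most
four or five, respectively. Paths of this tree are non-backtracking walks in
$G$, because the edges between diners are free. By the girth assumption its
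vertices are therefore distinct in $G$, and it is an induced subgraph. In
particular, the only active neighbour of a guard is its own diner.

A diner $j$ has four \emph{moves}, which it makes in cyclic order.
\begin{description}
\item[arm:] While $j$ thinks, its guard becomes hungry. By
  Lemma~\ref{lem:basic}(b) the guard starts eating, and it continues to eat.
\item[request:] $j$ becomes hungry. It is now \emph{held}, and stays hungry by
  Lemma~\ref{lem:basic}(a).
\item[release:] The guard stops eating. If $j$ then claims, it starts eating
  and continues to eat. Otherwise the release \emph{fails}, and $j$ makes no
  more moves.
\item[finish:] $j$ stops eating.
\end{description}

An \emph{experiment} is a sequence of \emph{rounds} of $T=2\cdot s!$ steps.
Rounds begin at the multiples of $T$, and nobody moves in the first. In each
later round a diner makes at most one move, which takes effect at the first
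step of the round. A diner is released only in a round in which no adjacent
diner moves. After a failed release, no adjacent diner moves again.

The \emph{unit} of a diner consists of the activities and controller states of
the diner and its guard. The evolution of a unit depends only on its own moves
and on the activities of the adjacent diners.

\begin{lemma}[Waiting has no effect]
\label{lem:wait}
After each round, every controller is in a state on a cycle of $d_{\va}$,
where $\va$ is its current view. If it keeps this view throughout the next
round, it ends that round in the same state.
\end{lemma}
\begin{proof}
Delays are at most $s-1$, so all activities are constant from the $(s+1)$th
step of a round. This leaves $T-s\ge s$ applications of $d_{\va}$, which reach
a cycle. The length of the cycle is at most $s$, and so divides $T$.
\end{proof}

In a quiescent solution these cycles are fixed points. Write $F_j(x,\va)$ for
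the fixed point that the controller of $j$ reaches from $x$ under the view
$\va$.

\begin{lemma}[Alignment]
\label{lem:align}
Suppose that the solution is quiescent.
\begin{enumerate}
\item[(a)] Let $j$ request, finish or be successfully released in a round in
  which no adjacent diner moves. The move can be postponed so that the
  activity of $j$ changes exactly at the $(s+1)$th step. This does not alter
  the unit of $j$ at the end of the round.
\item[(b)] Let $j$ begin a round in state $x$, and let its view change just
  once, to $\va$, within the first $s+1$ steps. Then $j$ ends the round in
  state $F_j(x,\va)$, regardless of when the change occurs.
\end{enumerate}
\end{lemma}
\begin{proof}
Let a request or finish take effect at the $(s+1)$th step, and a release with
delay $n$ at the $(s-n)$th step. In both parts, the controllers concerned rest
at fixed points until the first change. They have at least $s$ steps to settle
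after the last one.
\end{proof}

\subsection{Ready diners and tireless diners}

At the end of a round, call a held diner \emph{ready} if it would claim were
its guard to stop eating and nothing else to change. Readiness depends only on
the diner's controller state and view.

\begin{lemma}[Readiness]
\label{lem:ready}
At the end of any round:
\begin{enumerate}
\item[(a)] If some diner is hungry and no diner is eating, then some held
  diner is ready.
\item[(b)] If the solution is quiescent, no two adjacent held diners are both
  ready.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), stop all the guards' meals at the next step. By
Lemma~\ref{lem:basic}(c) some diner claims. A diner whose release failed still
has the same view and does not claim. So the claimant was held, and its view
has changed only at its own guard.

For (b), let the two diners have delays $n$ and $n'$. Stop their guards' meals
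at the $(s-n)$th and $(s-n')$th steps of the next round. Each diner rests at a
fixed point until its guard stops, and sees the other hungry up to the $s$th
step. Both receive $\go$ at that step, which violates safety.
\end{proof}

Suppose that the centre $v$ of a star is held, and let $w$ be another diner
that is held or eating. Let $w$ make its moves in cyclic order, stopping as
soon as it is held and not ready. We call the resulting sequence of units the
\emph{track} of $w$. If the track never ends, $w$ is \emph{tireless}. The only
diner adjacent to $w$ is $v$, which stays hungry. So the track depends only on
the starting unit of $w$, and by Lemma~\ref{lem:wait} it is unaffected by
pauses between moves.

The next lemma is Dijkstra's observation~\cite{dijkstra} that two philosophers
can conspire against the one between them.

\begin{lemma}[At most one tireless diner]
\label{lem:tireless}
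In a star whose centre $v$ is held, at most one other diner is tireless.
\end{lemma}
\begin{proof}
Suppose that $w$ and $w'$ are tireless. Move $w$ until it is eating. From then
on, outside the units of $w$ and $w'$, end every meal at once and let no
thinker become hungry. Move $w'$ until it has begun a new meal, then $w$ until
it has begun a new meal, and so on alternately.

At every step one of $w,w'$ is eating, so $v$ stays hungry. Both units
therefore keep to their tracks, and the alternation never stops. Every meal is
finite, and $v$ starves.
\end{proof}

\section{The Lower Bound for Quiescent Controllers}
\label{sec:qlower}

In this section the solution is quiescent and the girth is at least six.

\subsection{The idea}

Suppose that a neighbour $w$ of a held vertex $v$ is ready and not tireless.
After enough meals $w$ ceases to be ready, and by Lemma~\ref{lem:ready} the
controller of $v$ has to notice. When many neighbours move at once, this costs
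$v$ a factor of $3/2$ for each of them.

A policy might spare one end of an edge this cost by favouring it. We show
that the other end must then follow a longer stretch of track, at a cost of
$5/2$. Since $5/2>(3/2)^2$, nothing is saved.

\subsection{Charging an edge to its ends}

For a free edge $\{j,k\}$, let $\Test(j,k)$ be the following experiment on the
diners $j$ and $k$, with one move per round.
\begin{enumerate}
\item $j$: arm, request, release, finish.
\item $k$: arm, request, release.
\item $j$: arm, request.
\item $k$: finish, arm, request.
\end{enumerate}
Both releases succeed by Lemma~\ref{lem:basic}(b). At the end both diners are
held, and at least one is ready by Lemma~\ref{lem:ready}(a).

A free neighbour $w$ of $v$ is \emph{long} at $v$ if $w$ is ready after
$\Test(v,w)$. It is \emph{short} at $v$ if it is not long, but is ready after
$\Test(w,v)$. Put $\lambda(v,w)=5/2$ if $w$ is long at $v$,
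$\lambda(v,w)=3/2$ if it is short, and $\lambda(v,w)=1$ otherwise.

\begin{lemma}[Cost of an edge]
\label{lem:edge}
For every free edge $\{v,w\}$, $\lambda(v,w)\lambda(w,v)\ge9/4$.
\end{lemma}
\begin{proof}
This is clear if either end is long at the other. Otherwise $w$ is not ready
after $\Test(v,w)$, so $v$ is. Hence $v$ is short at $w$. By symmetry $w$ is
short at $v$.
\end{proof}

\subsection{Running all the tests at one vertex}

Fix $v$, and let $W$ be the set of its long and short neighbours. Perform the
following on the star $\{v\}\cup W$, with one move per round.
\begin{enumerate}
\item Each short $w$: arm, request, release, finish.
\item $v$: arm, request, release.
\item Each short $w$: arm, request.
\item $v$: finish.
\item Each long $w$: arm, request, release.
\item $v$: arm, request.
\end{enumerate}
Every release succeeds by Lemma~\ref{lem:basic}(b). From here on $v$ stays
held.

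A short $w$ has made the same moves and seen the same changes of $v$, in the
same order, as in $\Test(w,v)$. By Lemmas~\ref{lem:wait}
and~\ref{lem:align}(b), its unit is the same as at the end of that test. So it
is held and ready. In the same way, the unit of a long $w$ is as it was after
the third line of $\Test(v,w)$. So it is eating, and it will be ready when it
is next held.

These units do not depend on the other members of $W$. By
Lemma~\ref{lem:tireless} at most one member is tireless. If there is one, we
remove it from $W$ and perform the experiment without it. All tracks are now
finite.

Divide each track into \emph{positions}, one for each successive activity,
treating a finish and the following arm as a single change. Number the
positions consecutively so that the last is $4$. The activity at position $p$
is then $p\bmod3$:
\[
\begin{array}{l|cccccc}
\text{position}&-1&0&1&2&3&4\\\hline
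\text{activity}&\Ea&\Th&\Hu&\Ea&\Th&\Hu\\
&&&\text{ready}&&&\text{not ready}
\end{array}
\]
The track of a short neighbour starts at or before position $1$, and that of a
long neighbour at or before position $-1$. Let $I_w=\{1,2,3\}$ for short $w$,
let $I_w=\{-1,0,1,2,3\}$ for long $w$, and put $\Pi=\prod_{w\in W}I_w$.

Any set of members of $W$ that have not reached position $4$ can be
\emph{advanced} together by one position. In one round they make their moves,
aligned as in Lemma~\ref{lem:align}(a). In the next round, those that have
just finished arm. The view of $v$ changes at a single step, so by
Lemma~\ref{lem:align}(b) an advance to the position vector $p$ acts on the
state of $v$ by
\begin{equation}
\label{eq:advance}
x\longmapsto F_v(x,\va(p)).
\end{equation}
Here the view $\va(p)$ depends only on $p\bmod3$.

For each $p\in\Pi$, fix a sequence of advances that reaches $p$. Let
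$\sigma(p)\in X_v$ be the resulting state of $v$.

\subsection{Positions that share a state}

\begin{lemma}[Separation]
\label{lem:sep}
Let $p,q\in\Pi$ have $\sigma(p)=\sigma(q)$, and suppose that
$q_w-p_w\not\equiv2\pmod3$ for all $w$. Then $p_w\le q_w$ for all $w$.
\end{lemma}
\begin{proof}
Suppose that $p_{w_0}>q_{w_0}$. We extend the experiment that reaches $p$ (the
first) and the one that reaches $q$ (the second).

In the first experiment, advance together all $w$ with
$q_w-p_w\equiv1\pmod3$. This reaches a vector $p'\equiv q\pmod3$. The state
$\sigma(p)=\sigma(q)$ is a fixed point for the view $\va(q)=\va(p')$, so
by~\eqref{eq:advance} it does not change. Thus $v$ has the same state and view
in both experiments. By~\eqref{eq:advance}, this remains true if we make the
same advances in both.

The entries of $p'$ lie in $[-1,4]$ and those of $q$ in $[-1,3]$, so each
$p'_w-q_w$ is $0$, $3$ or $-3$. Advance $w$ equally in both experiments, as
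follows.
\begin{enumerate}
\item If $p'_w=q_w$, advance to the pair of positions $(4,4)$.
\item If $p'_w=q_w+3$, advance to $(4,1)$. This case includes $w_0$, because
  $p'_{w_0}\ge p_{w_0}>q_{w_0}$.
\item If $p'_w=q_w-3$, the pair is $(-1,2)$ or $(0,3)$. Advance to $(0,3)$.
\end{enumerate}
In the first experiment, every member of $W$ is now either thinking, or held
and not ready. By Lemma~\ref{lem:ready}(a), $v$ is ready. Hence $v$ is also
ready in the second experiment. But there $w_0$ is at position $1$ and is
ready too. This contradicts Lemma~\ref{lem:ready}(b).
\end{proof}

The counting step is Blokhuis's argument for the Sperner capacity of the
cyclic triangle~\cite{blokhuis}, in the triangular form used by
Alon~\cite{alon}.

\begin{lemma}[Few positions per state]
\label{lem:rank}
For each $x\in X_v$, the set $C=\{p\in\Pi:\sigma(p)=x\}$ has at most $2^{|W|}$
elements.
\end{lemma}
\begin{proof}
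Over the field $\Z_3$, define the $C\times C$ matrix
\[
A(p,q)=\prod_{w\in W}\bigl(q_w+(1-p_w)\bigr).
\]
Its diagonal entries are $1$. If $A(p,q)\ne0$, then no $q_w-p_w$ is $2$ modulo
$3$, so $p\le q$ in every coordinate by Lemma~\ref{lem:sep}. When $C$ is
ordered by coordinate sum, $A$ is therefore triangular, and has rank $|C|$.
Expanding the product writes $A$ as a sum of $2^{|W|}$ matrices of rank at
most one.
\end{proof}

\begin{theorem}[Quiescent lower bound]
\label{thm:qlower}
On a graph of girth at least six, every quiescent solution satisfies
\[
\prod_{v\in V}|X_v|\ \ge\ \Bigl(\frac{8}{45}\Bigr)^{N}\Bigl(\frac94\Bigr)^{|E|}.
\]
In particular, its total memory is at least $|E|\log\frac94-\frac52N$, and
some controller has at least $\frac{8}{45}(3/2)^{\bar\alpha}$ states.
\end{theorem}
\begin{proof}
At most one neighbour was removed from $W$, so Lemma~\ref{lem:rank} gives
\[
|X_v|\ \ge\ \frac{|\Pi|}{2^{|W|}}\ =\ \prod_{w\in W}\lambda(v,w)
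\ \ge\ \frac25\prod_{w:\,\{v,w\}\text{ free}}\lambda(v,w).
\]
Multiply over all $v$ and apply Lemma~\ref{lem:edge} to each free edge. The
product is at least $(2/5)^N(9/4)^{|E|-N}$, which is the stated bound. The
other two assertions follow from $\log(45/8)<5/2$ and by taking the $N$th
root.
\end{proof}

\begin{corollary}[Optimal quiescent memory]
If $G$ has girth at least six, the least total memory $M(G)$ of a quiescent
solution satisfies
\[
-\tfrac52N\ \le\ M(G)-|E|\log\tfrac94\ \le\ N\bigl(2+\log(1+\bar\alpha)\bigr).
\]
Hence $M(G)/|E|\to\log\frac94$ as $\bar\alpha\to\infty$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:qupper} and~\ref{thm:qlower}, using the concavity of
the logarithm for the upper bound.
\end{proof}

\section{Controllers with a Free-Running Counter}
\label{sec:clock}

The controllers start together and step together. Without quiescence they can
count steps, and neighbours can agree never to begin a meal at the same step.
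Both ends of an edge may then be ready at once, so a controller no longer has
to follow all its neighbours.

\subsection{Yielding to one neighbour at a time}

Fix a proper colouring $\gamma:V\to\Z_{\chi}$ and a cyclic order on each
$E(j)$. The state of $j$ is a triple
$(\kappa,k,b)\in\Z_\chi\times E(j)\times\{0,1\}$, consisting of a counter, a
pointer and a flag. Initially $\kappa=b=0$. At each step the controller does
the following.
\begin{enumerate}
\item If $k$ is not hungry, it sets $b$ to $0$.
\item It issues $\go$ exactly when $j$ is hungry, no neighbour is eating,
  $b=0$ and $\kappa=\gamma(j)$. In that case it moves $k$ to the next
  neighbour, and sets $b$ to $1$ if that neighbour is hungry.
\item It increments $\kappa$.
\end{enumerate}

\begin{theorem}[General upper bound]
\label{thm:cupper}
On every graph these controllers form a solution, and
$|X_j|=2\chi\alpha_j\le2\Delta(\Delta+1)$.
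\end{theorem}
\begin{proof}
\textbf{Safety.} The counters all agree, so neighbours never receive $\go$ at
the same step. Nobody receives it next to an eater.

\textbf{Starvation-freedom.} Suppose that all meals are finite and that $j$ is
hungry from step $i_0$ onwards. Choose $j$ with $i_0$ least. If the flag of
$j$ stayed at $1$ forever, the neighbour it points to would have been hungry
ever since $j$ last received $\go$. That was before $i_0$, contrary to the
choice of $j$. So the flag is eventually $0$, and stays so.

Let $w$ be a neighbour of $j$. From step $i_0$ on, it receives $\go$ at most
$\alpha_w$ times, because by then its pointer has reached $j$ and its flag is
set for good. So eventually no neighbour of $j$ eats. Within $\chi$ further
steps $j$ receives $\go$, a contradiction.
\end{proof}

\subsection{Logarithmically many bits are necessary}

This construction spends states on a colouring. We show that on a graph of
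girth at least seven, every small solution contains something close to a large
colour class.

\begin{lemma}[A large sparse set]
\label{lem:sparse}
Let $G$ have girth at least seven, and suppose that it has a solution with
$|X_j|\le s$ for all $j$. Then some set $U$ of at least $N/s$ vertices spans
at most $(s+1)|U|$ edges.
\end{lemma}
\begin{proof}
Every experiment in this proof has the same \emph{opening}. After the first
round, all diners arm together, and then all request together.

\textbf{Making a vertex ready with few neighbours.} Fix $v$, and perform the
opening on the star of all its free neighbours. Let $W_v$ be the set of those
that are not tireless. By Lemma~\ref{lem:tireless} at most one is omitted. Now
perform the opening on $\{v\}\cup W_v$; the units of the members of $W_v$ are
as before.

To \emph{exhaust} $w\in W_v$ is to move it along its whole track, one move per
round, and then make the release that fails. During these rounds the other
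members of $W_v$ are hungry, whether or not they have been exhausted already.
By Lemma~\ref{lem:wait}, the sequence of views of $v$ during these rounds
therefore depends only on $w$. So exhausting $w$ acts on $X_v$ by a fixed map.

Exhaust all of $W_v$ in some order. Let $y_0$ be the state of $v$ after the
opening, and $y_1,\dots,y_m$ its states after the successive exhaustions. At
the end $v$ is the only held diner, so it is ready by
Lemma~\ref{lem:ready}(a). Whenever two of the $y_i$ coincide, delete the
exhaustions between them. What remains is a list $R_v$ of at most $s-1$
neighbours whose exhaustion also takes $v$ from $y_0$ to $y_m$. The final view
is the same, so $v$ is again ready. This time the members of
$W_v\setminus R_v$ have been held throughout.

\textbf{The phase of a vertex.} By Lemma~\ref{lem:wait}, $y_m$ lies on a cycle
for this view. Let $\ell_v\le s$ be the length of the cycle, and let $n_v$ be
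the delay of $v$ when it is released in state $y_m$. Since $\ell_v$ divides
$T$, the held $v$ is in state $y_m$ at every later step divisible by $\ell_v$.
We may stop its guard's meal at any such step. So we can make $v$ begin eating
at any sufficiently late step $i$ with
\begin{equation}
\label{eq:phase}
i\equiv n_v+1\pmod{\ell_v},
\end{equation}
provided that the members of $W_v$ stay hungry before step $i$.

For a uniformly random $i\in\Z_T$, each $v$ satisfies~\eqref{eq:phase} with
probability $1/\ell_v\ge1/s$. Fix $i$ for which the set $U$ of such vertices
has $|U|\ge N/s$.

\textbf{Edges inside $U$.} Suppose that $v,v'\in U$ satisfy
$v'\in W_v\setminus R_v$ and $v\in W_{v'}\setminus R_{v'}$. Perform the
opening on the double star $W_v\cup W_{v'}$. Exhaust $R_v$, and then $R_{v'}$.
Both $v$ and $v'$ are held throughout. Apart from whole rounds of waiting,
each of them sees exactly what it saw in its own shortened experiment. We can
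therefore make both begin eating at the same step $i+cT$, for large $c$. This
violates safety.

So every edge inside $U$ has an end $v$ whose other end is $\beta(v)$, or the
tireless neighbour of $v$, or a member of $R_v$. Each $v$ accounts for at most
$1+1+(s-1)$ edges in this way.
\end{proof}

We use the graphs of Lubotzky, Phillips and Sarnak~\cite{lps}. For every prime
$p\equiv1\pmod4$, they give connected $(p+1)$-regular graphs of arbitrarily
large girth in which every adjacency eigenvalue other than $p+1$ has absolute
value at most $2\sqrt p$.

\begin{theorem}[General lower bound]
\label{thm:clower}
Let $G$ be $\Delta$-regular, with girth at least seven and least adjacency
eigenvalue at least $-2\sqrt\Delta$. Then every solution on $G$ has a
controller with more than $\sqrt\Delta/4$ states. Such graphs exist whenever
$\Delta-1$ is a prime congruent to $1$ modulo $4$.
\end{theorem}
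\begin{proof}
Let $s=\max_j|X_j|$, take $U$ from Lemma~\ref{lem:sparse}, and let $e(U)$ be
the number of edges that it spans. Splitting the indicator vector of $U$ into
a constant part and an orthogonal part gives
\[
2(s+1)|U|\ \ge\ 2e(U)\ \ge\ \frac{\Delta|U|^2}{N}-2\sqrt\Delta\,|U|.
\]
Hence $2s+2\ge\Delta/s-2\sqrt\Delta$. If $s\le\sqrt\Delta/4$, the right side
is at least $2\sqrt\Delta\ge8s$, which is impossible. Existence follows
from~\cite{lps}.
\end{proof}

\begin{corollary}[Optimal general memory]
In the worst case over graphs of maximum degree at most $\Delta$, the least
possible value of $\max_j\log|X_j|$ lies between $\frac12\log\Delta-O(1)$ and
$2\log\Delta+O(1)$.
\end{corollary}
\begin{proof}
For large $\Delta$ there is a prime $p\equiv1\pmod4$ with
$\Delta/2\le p<\Delta$. Apply Theorem~\ref{thm:clower} with degree $p+1$, and
Theorem~\ref{thm:cupper}.
\end{proof}

\section{Related Work}
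\label{sec:related}

We begin with the solution that prompted this work, and then turn to other
protocols and to the sources of our tools.

\subsection{Comparison with the dominance-vector solution}

The architecture is that of Choppella, Viswanath and Sanjeev~\cite{cvs}, as is
the policy of serving neighbours in the order in which they become hungry. We
know of no smaller controllers for general graphs in this architecture, and of
no earlier memory lower bound for it. Table~\ref{tab:summary} collects the
bounds.

\begin{table}[ht]
\caption{States of the largest local controller, in the worst case over graphs
  of maximum degree $\Delta$.\label{tab:summary}}
\begin{center}
\begin{tabular}{lll}
\hline
Controllers & Sufficient & Necessary\\
\hline
Dominance vectors~\cite{cvs} & $2^{\Delta}$ & \\
Quiescent & $4(\Delta+1)(3/2)^{\Delta}$ & $\frac{8}{45}(3/2)^{\Delta}$\\
General & $2\Delta(\Delta+1)$ & $\Omega(\sqrt\Delta)$\\
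\hline
\end{tabular}
\end{center}
\end{table}

The policy of Section~\ref{sec:qupper} differs from theirs only when two
neighbours become hungry at the same step. They break the tie by the stored
orientation, and we break it by vertex number. Their update rule is simpler
than ours; the saving is in mutable state alone.

In~\cite{cvs} the local controllers are obtained by dividing up the state of a
hub, which costs a factor of two. For quiescent control, no fixed factor
relates the two architectures in general. On the incidence graph of a
projective plane, which is bipartite and has girth six, the hub of
Example~\ref{ex:hub} uses one bit. Quiescent local controllers need
$|E|\log\frac94-\frac52N$ bits.

\subsection{Other protocols and space bounds}

Chandy and Misra~\cite{cm} maintain an acyclic orientation by passing forks
and request tokens. Daymude, Richa and Scheideler~\cite{drs} solve a local
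mutual exclusion problem in dynamic anonymous networks with $O(\Delta)$ memory
per node. Both use messages, so our lower bounds do not apply to them. The
space bound of Burns and Lynch~\cite{bl} counts shared registers, which are
absent here.

Our constructions use familiar scheduling ideas. First-come-first-served
exclusion goes back to Lamport~\cite{lamport}, and the use of colourings in
resource allocation to Lynch~\cite{lynch}. The pointer of
Section~\ref{sec:clock} resembles round-robin helping in wait-free
algorithms~\cite{herlihy}.

Quiescence is akin to silence in self-stabilisation, for which Dolev, Gouda
and Schneider~\cite{dgs} proved memory lower bounds. Their bounds arise from
arbitrary initial states. Our controllers are correctly initialised, and the
cost arises from neighbours that move simultaneously.

\subsection{The cyclic triangle}

Calderbank, Frankl, Graham, Li and Shepp~\cite{cfgls} determined the Sperner
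capacity of the cyclic triangle, and Blokhuis~\cite{blokhuis} gave the short
proof on which Lemma~\ref{lem:rank} is modelled. The covers in
Lemma~\ref{lem:cover} are the skirting sets studied by Adriaensen, Ihringer,
Martin and Villagr\'an~\cite{aimv}; the bound we use is from~\cite{kw,bj}.
Our contribution is to connect these two combinatorial facts with control.
Covers yield controllers, and on graphs of girth at least six the rank bound
limits every quiescent solution.

\section{Conclusion and Future Work}
\label{sec:conc}

We set out to find how much of the bit per neighbour used in~\cite{cvs} is
needed. For quiescent controllers, on graphs of girth at least six and growing
average degree, the answer is $\log\frac32\approx0.585$ of it. With a
free-running counter, $O(\log\Delta)$ bits serve for all the neighbours
together, and this order is optimal in the worst case.

Some gaps remain. The quiescent bounds on the number of states differ by a
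factor of $O(\Delta)$. For general controllers the number of states lies
between the orders $\sqrt\Delta$ and $\Delta^2$, and we have not determined
the exponent. We also do not know the quiescent optimum for general graphs
with short cycles, or how the bounds change for randomised controllers.

\end{document}
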